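# The Optimal Group Size for Sparse Recovery from Aggregated Data by Basis Pursuit

Claude

*Autonomous unpublished manuscript*

## 1. General Remarks on the Results

[Bhowmik, Ghosh & Koyejo 2016] proved that basis pursuit recovers an $s$-sparse parameter in $\mathbb R^d$ exactly from the sample means of $k$ groups. Their bound requires on the order of $\sigma^2kd\log(kd)$ samples in each group. We show that $\sigma^2(s^{3/2}+s\log(kd))$ samples suffice, and we prove a matching lower bound. In particular, the exponent $3/2$ is the true one.

The problem is as follows.

$$
\begin{aligned}
&\text{Unknown:} && \beta_0\in\mathbb R^d,\text{ supported in a set }S\text{ with }|S|=s\le d/2\\
&\text{Observed:} && \widehat M=M+E,\qquad \hat\upsilon=\widehat M\beta_0+e\\
&\text{Estimator:} && \hat\beta\in\arg\min\{\|\beta\|_1:\ \|\widehat M\beta-\hat\upsilon\|_2\le\xi\}
\end{aligned}\tag{1}
$$

Row $j$ of $M\in\mathbb R^{k\times d}$ is the mean $\mu_j$ of group $j$, and row $j$ of $\widehat M$ is the average of $n$ samples from that group. The vector $e$ is the error in the aggregated targets. The $kn$ samples are independent, and each coordinate of a sample $X$ from group $j$ is $\sigma^2$-sub-Gaussian:

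$$
\mathbb E\exp\big(\lambda(X_i-\mu_{j,i})\big)\le \exp(\lambda^2\sigma^2/2)\qquad(\lambda\in\mathbb R).\tag{2}
$$

The coordinates of one sample may depend on each other arbitrarily. The restricted isometry constant $\delta_{2s}(M)$ is the least $\delta$ such that $\big|\|Mv\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ for all $2s$-sparse $v$. Throughout, $\eta\in(0,1/4]$ is the permitted failure probability and $L=\log(kd/\eta)$.

Three ways of transferring a guarantee from $M$ to $\widehat M$ should be compared.

1. Bounding $\|E\|_F$ gives Theorem 3.1 of [Bhowmik, Ghosh & Koyejo 2016]. It needs $\delta_{2s}(M)<3/(4+\sqrt6)$ and $n\gtrsim\sigma^2kdL$. We know of no later improvement for this model.
2. Bounding the entries of $M^\top E$, in the manner of [van de Geer & Bühlmann 2009], gives $n\gtrsim\sigma^2s^2L$. Section 3 records this routine argument. It also shows that no argument which recovers all sparse vectors at once can go below $\sigma^2s^2$.
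3. Working with the sign pattern of $\beta_0$, as we do here, gives the optimal order.

We need less than a restricted isometry. It is enough that $M$ have the *robust null space property* on $S$ [Foucart & Rauhut 2013, Chapter 4]: for some $0\le\rho<1$ and $K>0$,

$$
\|v_S\|_2\le \frac{\rho}{\sqrt s}\|v_{S^c}\|_1+K\|Mv\|_2\qquad\text{for all }v\in\mathbb R^d.\tag{3}
$$

**Theorem 1.1 (exact recovery).** *Assume (3), put $\kappa=K/(1-\rho)$, and let $e=0$ and $\xi=0$. There is an absolute constant $C$ such that, if*

$$
n\ge C\kappa^2\sigma^2\Big(s^{3/2}+s\log\frac{kd}{\eta}\Big),\tag{4}
$$

*then $\beta_0$ is the unique solution of (1) with probability at least $1-\eta$. In particular, this holds whenever $\delta_{2s}(M)\le\delta<1/\sqrt2$, with $\kappa$ depending only on $\delta$.*

**Theorem 1.2 (optimality).** *Let $s<k<d$, and suppose that some $(k-s)\times(d-s)$ matrix has $\delta_{2s}\le\delta$. There is an absolute constant $c>0$ such that the following holds. If*

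$$
n\le c\,\sigma^2\Big(s^{3/2}+s\log\frac{d}{k\eta}\Big),
$$

*then there are Gaussian group distributions satisfying (2) and $\delta_{2s}(M)\le\delta$, and an $s$-sparse $\beta_0$, such that with probability greater than $\eta$ the vector $\beta_0$ does not solve (1) with $e=0$ and $\xi=0$.*

The matrix required in Theorem 1.2 exists once $k\ge C_\delta s\log(ed/s)$ [Foucart & Rauhut 2013, Chapter 9]. For fixed $\delta$, the two theorems then match whenever $k=O(e^{\sqrt s}\sqrt d)$, which includes the usual regime $k=O(s\log d)$. In that range, the worst-case group size for basis pursuit is

$$
n\asymp\sigma^2\big(s^{3/2}+s\log(d/\eta)\big).
$$

The lower bound concerns this estimator. We make no claim about all estimators.

**Theorem 1.3 (inexact targets).** *Assume $\delta_{2s}(M)\le\delta<1/\sqrt2$ and (4), with $\rho,K$ as in Lemma 2.1 below. With probability at least $1-\eta$, for all $e$ and $\xi$ with $\|e\|_2\le\xi$, every solution of (1) satisfies*

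$$
\|\hat\beta-\beta_0\|_1\le C_\delta\sqrt s\Big(1+\frac{\sigma s}{\sqrt n}\Big)\xi,
\qquad
\|\hat\beta-\beta_0\|_2\le C_\delta\Big(1+\sigma s\sqrt{\frac Ln}\Big)\xi .
$$

This covers noisy targets. It also covers targets reported as histograms of bin width $\Delta$, where $\xi=\sqrt k\,\Delta/2$. Since $k,d\ge2s$, the factors in parentheses are bounded at the sample sizes used in Theorems 3.2 and 3.3 of [Bhowmik, Ghosh & Koyejo 2016].

Other work on perturbed designs does not give these results. [Herman & Strohmer 2010] control the isometry constants of the perturbed matrix, so their approach is subject to the $s^2$ barrier. [Lecué & Mendelson 2017] and [Aigner-Horev, Hefetz & Trushkin 2025] obtain recovery from small-ball estimates, the latter for matrices of the form $M+E$. Such estimates need nondegenerate randomness, which (2) does not supply. [Kuchibhotla & Chakrabortty 2022] use coordinatewise tail conditions like (2), but for regression on individual observations.

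Our proof tests the error $\hat\beta-\beta_0$ against a finite family of directions that contains the directions of the rows of $E$. Property (3) converts each test into a linear combination of those rows. We show that this combination is at most a small multiple of the largest test, which forces every test to vanish. Adding $e^{O(\sqrt s)}$ directions controls the Euclidean norm on $S$ up to a factor $s^{1/4}$, and this is where $s^{3/2}$ comes from.

The argument uses independence between groups, which the Frobenius norm bound does not. Section 3 includes an improvement for dependent groups as well.

## 2. Proofs of the Main Results

We begin with two deterministic facts. The threshold $1/\sqrt2$ and the polytope argument in the first are due to [Cai & Zhang 2014]. We include a proof to obtain the form (3).

**Lemma 2.1.** *If $\delta_{2s}(M)\le\delta$ with $0<\delta<1/\sqrt2$, then (3) holds for every $S$ of size $s$, with $\rho=\delta/\sqrt{1-\delta^2}$ and $K=6/(1-\rho)$.*

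*Proof.* It suffices to treat the case where $S$ indexes the $s$ largest entries of $v$ in absolute value. Write $v=x+z$, with $x$ supported on $S$ and $z$ on $S^c$. Put $\alpha=\max(\|z\|_\infty,\|z\|_1/s)$.

The vertices of the polytope $\{w\in\mathbb R^{S^c}:\|w\|_\infty\le\alpha,\ \|w\|_1\le s\alpha\}$ are $s$-sparse. Hence $z=\mathbb Ew$ for a random $s$-sparse $w$ supported on $S^c$ with $\|w\|_2^2\le s\alpha^2$. Expanding the squares and then applying the isometry bounds gives

$$
\begin{aligned}
4\delta\langle Mx,Mv\rangle
&=\mathbb E\Big[\|M((1+\delta)x+\delta w)\|_2^2-\|M((1-\delta)x-\delta w)\|_2^2\Big]\\
&\ge2\delta(1-\delta^2)\|x\|_2^2-2\delta^3s\alpha^2 .
\end{aligned}
$$

Since $2\sqrt{1+\delta}/(1-\delta^2)\le6$, we get $\|x\|_2^2\le\rho^2s\alpha^2+6\|x\|_2\|Mv\|_2$. Thus $\|x\|_2\le\rho\sqrt s\,\alpha+6\|Mv\|_2$. Finally, $\sqrt s\,\alpha\le\max(\|x\|_2,\|z\|_1/\sqrt s)$, and either value of the maximum yields (3). □

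**Lemma 2.2.** *Under (3), there is a Borel map $\varphi\mapsto a(\varphi)$ from the unit ball of $\mathbb R^S$ to the unit ball of $\mathbb R^k$ such that*

$$
|\langle\varphi,v_S\rangle|\le K|\langle a(\varphi),Mv\rangle|+\frac{\rho}{\sqrt s}\|v_{S^c}\|_1\qquad\text{for all }v.
$$

*Proof.* The right side of (3) is the support function of the compact convex set

$$
\{KM^\top a+w:\ \|a\|_2\le1,\ w_S=0,\ \|w\|_\infty\le\rho/\sqrt s\}.
$$

It dominates $\langle\varphi,v_S\rangle$, so the set contains $\varphi$ extended by zeros. Among the representations $\varphi=KM^\top a+w$, take the one for which $a$ has least norm. This is a Borel choice, and pairing the representation with $v$ proves the inequality. □

The next estimate uses the Gaussian linearization found in [Hsu, Kakade & Zhang 2012].

**Lemma 2.3.** *Let $D$ be a fixed matrix, $r$ a vector of independent uniform signs, and $p\ge1$. With probability at least $1-e^{-p}$,*

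$$
|\langle r,Dx\rangle|\le\sqrt6\,\big(\|D\|_F\|x\|_2+\sqrt p\,\|Dx\|_2\big)\qquad\text{for all }x.\tag{5}
$$

*Proof.* Assume $D\ne0$. Put $G=(D^\top D+p^{-1}\|D\|_F^2I)^{1/2}$ and $B=G^{-1}D^\top$. The eigenvalues $\lambda_i$ of $BB^\top$ lie in $[0,1]$ and sum to at most $p$. For an independent standard Gaussian vector $g$,

$$
\mathbb Ee^{\|Br\|_2^2/4}=\mathbb Ee^{\langle g,Br\rangle/\sqrt2}\le\mathbb Ee^{\|B^\top g\|_2^2/4}=\prod_i(1-\lambda_i/2)^{-1/2}\le2^{p/2}.
$$

By Markov's inequality, $\|Br\|_2^2\le6p$ with probability at least $1-e^{-p}$. Now use $\langle r,Dx\rangle=\langle Br,Gx\rangle$ and $\|Gx\|_2\le\|Dx\|_2+p^{-1/2}\|D\|_F\|x\|_2$. □

We now construct the test directions. Put

$$
\tau=\sigma/\sqrt n,\qquad \varepsilon=\tau\sqrt s .
$$

Fix an integer $m\ge\sqrt s$, to be chosen later, and let $p=4m$. The rows of $E$ are independent and centred, and their entries are $\tau^2$-sub-Gaussian. Consequently, for fixed $a$ with $\|a\|_2\le1$,

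$$
\mathbb P\big(\|E^\top a\|_\infty>\tau\sqrt{2p}\big)\le2de^{-p}.\tag{6}
$$

Let $\zeta_j\in\mathbb R^S$ be the restriction of row $j$ of $E$ to $S$. Its covariance matrix $\Sigma_j$ has trace at most $\varepsilon^2$. A $\tau^2$-sub-Gaussian variable $Y$ satisfies $\mathbb Ee^{Y^2/(4\tau^2)}\le\sqrt2$, so convexity gives $\mathbb Ee^{\|\zeta_j\|_2^2/(4\varepsilon^2)}\le\sqrt2$. Independence, together with the inequalities of Jensen and Markov, then gives

$$
\mathbb P\Big(\sum_jw_j\|\zeta_j\|_2^2>6p\varepsilon^2\Big)\le2^{p/2}e^{-3p/2}\le e^{-p}
\qquad\text{if }0\le w_j\le1,\ \sum_jw_j\le p.\tag{7}
$$

Partition $S$ into $N=\lceil s/m\rceil\le m$ blocks of size at most $m$. Let $\mathcal D\subset\mathbb R^S$ be the deterministic set of unit vectors consisting of:

1. a vector $\varphi_0\in\{\pm s^{-1/2}\}^S$ whose signs agree with those of $\beta_0$ on its support;
2. an orthonormal eigenbasis of each $\Sigma_j$;
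3. for each block, a $1/2$-net of the unit sphere of that block, with at most $5^m$ points.

The random directions are $\varphi_j=\zeta_j/\|\zeta_j\|_2$ for $1\le j\le k$, with $\varphi_j=0$ if $\zeta_j=0$. For $I\subseteq[k]$, define

$$
\Phi_I(x)=\max\big\{|\langle\varphi,x\rangle|:\ \varphi\in\mathcal D\cup\{\varphi_j:j\in I\}\big\},\qquad\Phi=\Phi_{[k]}.
$$

There are at most $1+ks+s5^m+k\le2kde^{2m}$ directions in all. The nets, the eigenbases and the random directions give, respectively,

$$
\begin{aligned}
\|x\|_2&\le2\sqrt N\,\Phi_I(x)\le\sqrt p\,\Phi_I(x),\\
x^\top\Sigma_jx&\le\varepsilon^2\Phi_I(x)^2,\\
|\langle\zeta_j,x\rangle|&\le\|\zeta_j\|_2\,\Phi_I(x)\qquad(j\in I).
\end{aligned}\tag{8}
$$

The following lemma is the main step. Its proof compares $E$ with an independent copy, a device used for self-normalized inequalities in [Panchenko 2003].

**Lemma 2.4.** *Let $a\in\mathbb R^k$ be fixed and supported in $I$, with $\|a\|_2\le1$. With probability at least $1-6de^{-p}$,*

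$$
|\langle a,Ev\rangle|\le33\,\varepsilon\sqrt p\,\Big(\Phi_I(v_S)+\frac{\|v_{S^c}\|_1}{\sqrt s}\Big)\qquad\text{for all }v\in\mathbb R^d.
$$

*This event depends only on the rows of $E$ indexed by $I$.*

*Proof.* Let $J\subseteq I$ index the $p$ largest values of $|a_j|$, with $J=I$ if $|I|\le p$. Put $R=I\setminus J$. Then $pa_j^2\le1$ for $j\in R$. By (7), each of the events

$$
\sum_{j\in J}\|\zeta_j\|_2^2\le6p\varepsilon^2,\qquad\sum_{j\in R}a_j^2\|\zeta_j\|_2^2\le6\varepsilon^2\tag{9}
$$

fails with probability at most $e^{-p}$. On the first event, (8) and the Cauchy–Schwarz inequality give

$$
\Big|\sum_{j\in J}a_j\langle\zeta_j,x\rangle\Big|\le\sqrt6\,\varepsilon\sqrt p\,\Phi_I(x)\qquad\text{for all }x.\tag{10}
$$

Let $\mathcal B$ be the event that the second inequality in (9) holds and that some $x\in\mathbb R^S$ satisfies

$$
\Big|\sum_{j\in R}a_j\langle\zeta_j,x\rangle\Big|>30\,\varepsilon\sqrt p\,\Phi_I(x).
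$$

We claim that $\mathbb P(\mathcal B)\le\frac32e^{-p}$.

Let $(\zeta_j')$ be an independent copy of $(\zeta_j)$, and let $D$ have rows $a_j(\zeta_j-\zeta_j')$ for $j\in R$. Fix an outcome of the original rows in $\mathcal B$ and a corresponding $x$. Write $F=\Phi_I(x)$, which is now a fixed number. By (8) and Markov's inequality, each of

$$
\Big|\sum_{j\in R}a_j\langle\zeta_j',x\rangle\Big|^2\le9\varepsilon^2F^2,\qquad
\sum_{j\in R}a_j^2\langle\zeta_j',x\rangle^2\le9\varepsilon^2F^2,\qquad
\sum_{j\in R}a_j^2\|\zeta_j'\|_2^2\le9\varepsilon^2
$$

fails with probability at most $1/9$ over the copy. When all three hold, (8) and (9) give

$$
\|D\|_F\le(3+\sqrt6)\varepsilon,\qquad\|Dx\|_2\le(3+\sqrt6)\varepsilon F,\qquad|\langle\mathbf 1,Dx\rangle|>27\varepsilon\sqrt p\,F.
$$

Since $\|x\|_2\le\sqrt p\,F$ and $2\sqrt6(3+\sqrt6)<27$, the matrix $D$ then violates (5) with $r=\mathbf 1$. Such a violation therefore has probability at least $\frac23\mathbb P(\mathcal B)$.

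On the other hand, the rows of $D$ are independent and symmetric. Multiplying them by independent signs changes neither the law of $D$ nor the right side of (5). Lemma 2.3, applied conditionally on $D$, bounds the probability of a violation by $e^{-p}$. This proves the claim.

Outside $\mathcal B$, and on the events (9), the coordinates in $S$ contribute at most $(30+\sqrt6)\varepsilon\sqrt p\,\Phi_I(v_S)$ to $|\langle a,Ev\rangle|$, by (10). Outside the event in (6), the remaining coordinates contribute at most $\tau\sqrt{2p}\,\|v_{S^c}\|_1$. The total failure probability is at most $(2d+\frac72)e^{-p}\le6de^{-p}$. □

### 2.1. Proof of Theorem 1.1

*Proof.* Choose

$$
m=\big\lfloor(288\kappa\varepsilon)^{-2}\big\rfloor=\Big\lfloor\frac{n}{288^2\kappa^2\sigma^2s}\Big\rfloor .
$$

With $C=3\cdot288^2$ in (4), we have

$$
m\ge\sqrt s+3L,\qquad144K\varepsilon\sqrt p\le1-\rho.\tag{11}
$$

For $v\in\mathbb R^d$, write $x=v_S$ and $t=\|v_{S^c}\|_1/\sqrt s$. We first show that each test direction $\varphi$ satisfies, with probability at least $1-9de^{-p}$,

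$$
|\langle a(\varphi),Ev\rangle|\le36\,\varepsilon\sqrt p\,(\Phi(x)+t)\qquad\text{for all }v.\tag{12}
$$

For $\varphi\in\mathcal D$, this follows directly from Lemma 2.4.

For $\varphi=\varphi_j$ with $1\le j\le k$, condition on row $j$ of $E$. This fixes $a(\varphi_j)$ and leaves the law of the other rows unchanged. Apply Lemma 2.4 with $I=[k]\setminus\{j\}$ to the vector obtained from $a(\varphi_j)$ by setting its $j$th entry to zero. The omitted term is at most

$$
|(Ev)_j|\le\|\zeta_j\|_2\,\Phi(x)+\sqrt s\,t\max_i|E_{ji}|\le3\varepsilon\sqrt p\,(\Phi(x)+t).
$$

By (6) and (7), the last inequality holds for all $v$ except with probability $(2d+1)e^{-p}$. Since $\Phi_I\le\Phi$, this proves (12).

By a union bound and (11), the estimate (12) holds for all test directions except with probability

$$
2kde^{2m}\cdot9de^{-4m}=18kd^2e^{-2m}\le18\eta^6\le\eta.\tag{13}
$$

Work on this event, and let $v$ satisfy $\|\beta_0+v\|_1\le\|\beta_0\|_1$. Since

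$$
\|\beta_0+v\|_1\ge\|\beta_0\|_1+\sqrt s\,\langle\varphi_0,x\rangle+\sqrt s\,t,
$$

we have $t\le|\langle\varphi_0,x\rangle|\le\Phi(x)$. Apply Lemma 2.2 to a direction attaining $\Phi(x)$, and substitute $Mv=\widehat Mv-Ev$. By (12),

$$
\Phi(x)\le K\|\widehat Mv\|_2+\big(72K\varepsilon\sqrt p+\rho\big)\Phi(x).
$$

By (11), the coefficient in parentheses is at most $(1+\rho)/2$. Hence

$$
t\le\Phi(x)\le2\kappa\|\widehat Mv\|_2 .\tag{14}
$$

Now let $\hat\beta$ solve (1) with $e=0$ and $\xi=0$. Then $v=\hat\beta-\beta_0$ satisfies (14) and $\widehat Mv=0$. So $t=0$, and $x=0$ by (8). The last assertion of the theorem follows from Lemma 2.1. □

### 2.2. Proof of Theorem 1.2

*Proof.* Let $M'$ be the given $(k-s)\times(d-s)$ matrix. Any $k-s+1$ of its columns are linearly dependent. Its kernel therefore contains vectors $w_1,\dots,w_q$ with disjoint supports and $\|w_b\|_1=1$, where

$$
q=\Big\lfloor\frac{d-s}{k-s+1}\Big\rfloor\ge\max\Big(1,\frac d{4k}\Big).
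$$

We take $M=\operatorname{diag}(Q,M')$ with $Q$ an orthogonal $s\times s$ matrix, so that $\delta_{2s}(M)\le\delta$. We take $\beta_0=(\mathbf 1_s,0)$. Any group whose distribution is not specified below has zero variance.

Recovery fails whenever

$$
\widehat M(x,w_b)=0\quad\text{and}\quad|\langle\mathbf 1,x\rangle|>1\quad\text{for some }x\in\mathbb R^s\text{ and }b\le q.\tag{15}
$$

Indeed, for small $\lambda>0$ we have $\|\beta_0\pm\lambda(x,w_b)\|_1=s\pm\lambda\langle\mathbf 1,x\rangle+\lambda$, and one choice of sign makes this less than $s$.

*Case 1: $n\le\frac12\sigma^2s\log(q/\eta)$.* Choose $Q$ with first row $\mathbf 1^\top/\sqrt s$. Let a sample from group 1 be

$$
\mu_1+\Big(0,\ \sum_b\gamma_b\operatorname{sgn}(w_b)\Big),\qquad\gamma_b\text{ independent }\mathcal N(0,\sigma^2).
$$

The supports of the $w_b$ are disjoint, so (2) holds. Averaging replaces $\gamma_b$ by $\tau g_b$, with the $g_b$ independent standard normal variables. The vector $(-\tau g_b\mathbf 1/\sqrt s,\ w_b)$ lies in $\ker\widehat M$. Thus (15) holds if some $|g_b|$ exceeds $y=1/(\tau\sqrt s)$.

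Using $(y+u)^2/2\le y^2+u^2$ in the Gaussian tail integral, and $y^2\le\frac12\log(q/\eta)$, we get

$$
\mathbb P(|g_b|>y)\ge e^{-y^2}/\sqrt2\ge\sqrt{\eta/(2q)}.
$$

The failure probability is therefore at least $1-e^{-\sqrt{\eta/2}}$, which exceeds $\eta$ for $\eta\le1/4$.

*Case 2: $n\le\sigma^2s^{3/2}/48$ and $s\ge s_0$, for a large absolute constant $s_0$.* Let $r=4^\ell\in(s/4,s]$ and

$$
H=\big(\tfrac12\mathbf 1_4\mathbf 1_4^\top-I_4\big)^{\otimes\ell}.
$$

This matrix is symmetric and orthogonal, has entries $\pm r^{-1/2}$, and satisfies $H\mathbf 1=\mathbf 1$. Take $Q=\operatorname{diag}(H,I_{s-r})$. Put

$$
\tau_0=\sqrt6\,r^{-3/4},\qquad\varepsilon_0=\tau_0\sqrt r=\sqrt6\,r^{-1/4}.
$$

For $j\le r$, let a sample from group $j$ be

$$
\mu_j+\gamma\,\big(\sqrt r\,H_j,\ 0_{s-r},\ \operatorname{sgn}(w_1)\big),\qquad\gamma\sim\mathcal N(0,n\tau_0^2),
$$

where $H_j$ is row $j$ of $H$. Since $n\tau_0^2\le48n/s^{3/2}\le\sigma^2$, condition (2) holds. Averaging replaces $\gamma$ by $\tau_0g_j$, with the $g_j$ independent standard normal variables.

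For $x=(Hu,0_{s-r})$, the equation $\widehat M(x,w_1)=0$ reads $(1+\varepsilon_0g_j)u_j+\tau_0g_j=0$ for $j\le r$. Almost surely it has a solution, and

$$
\langle\mathbf 1,x\rangle=\sum_{j\le r}u_j=-\tau_0\sum_{j\le r}g_j+\frac6r\sum_{j\le r}\frac{g_j^2}{1+\varepsilon_0g_j}.
$$

As $r\to\infty$, with probability tending to one,

$$
\max_j|\varepsilon_0g_j|\le\tfrac12,\qquad\sum_jg_j^2\ge\tfrac r2,\qquad\Big|\tau_0\sum_jg_j\Big|\le\tfrac12 .
$$

On these events, $\langle\mathbf 1,x\rangle\ge-\frac12+2>1$. For $s_0$ large enough, (15) therefore holds with probability greater than $1/4$.

It remains to combine the cases. We have $\log(d/(k\eta))\le2\log(q/\eta)$. For $s<s_0$ we also have $\sqrt s\le\sqrt{s_0}\log(q/\eta)$. So, if $c$ is small enough, the hypothesis of the theorem implies one of the two cases. □

### 2.3. Proof of Theorem 1.3

*Proof.* Keep the choice of $m$ and the event of Section 2.1, and impose two further events.

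First, require the conclusion of Lemma 2.4 for $a=M_S\psi/\sqrt2$, for every net point $\psi\in\mathcal D$. These vectors have norm at most one, so this fails with probability at most $6d^2e^{-2m}\le6\eta^6$.

Second, require

$$
\max_{i,i'}|(M^\top E)_{ii'}|\le4\tau\sqrt L.\tag{16}
$$

Each entry is $2\tau^2$-sub-Gaussian, so (16) fails with probability at most $2d^2e^{-4L}\le2\eta^4$. Together with (13), the total failure probability is at most $24\eta^6+2\eta^4\le\eta$.

Let $v=\hat\beta-\beta_0$, and define $x$ and $t$ as before. Below, $\lesssim$ hides constants depending only on $\delta$. Since $\beta_0$ is feasible, (14) applies, and $\|\widehat Mv\|_2\le2\xi$. Put $A=1+\tau s$. The choice of $m$ gives $\sqrt N\lesssim A$. Hence (8) and (14) yield

$$
t\le\Phi(x)\lesssim\xi,\qquad\|x\|_2\lesssim A\xi,\qquad\|v\|_1\le\sqrt s\,(\|x\|_2+t)\lesssim\sqrt s\,A\xi .
$$

This proves the $\ell_1$ bound.

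For the $\ell_2$ bound, the first added event and (11) give

$$
\|M_S^\top Ev\|_2\le2\sqrt N\max_\psi|\langle M_S\psi,Ev\rangle|\lesssim A\xi .
$$

Using (16) for the coordinates outside $S$, we obtain

$$
\begin{aligned}
\|Mv\|_2^2&=\langle Mv,\widehat Mv\rangle-\langle x,M_S^\top Ev\rangle-\langle v_{S^c},M_{S^c}^\top Ev\rangle\\
&\lesssim\xi\|Mv\|_2+A^2\xi^2+\tau s\sqrt L\,A\xi^2 .
\end{aligned}
$$

Thus $\|Mv\|_2\lesssim(1+\tau s\sqrt L)\xi$.

Let $T$ index the $s$ largest entries of $v$ in absolute value. Then $\|v_{T^c}\|_2\le\|v\|_1/\sqrt s$. Lemma 2.1, applied on $T$, gives $\|v\|_2\le K\|Mv\|_2+2\|v\|_1/\sqrt s$, which completes the proof. □

## 3. Simultaneous Recovery

Theorem 1.1 concerns a parameter that is fixed before the data are drawn. One may instead ask that a single matrix $\widehat M$ recover every $s$-sparse vector from exact targets. This requires more samples.

**Proposition 3.1.** *Let $0<\delta<1/\sqrt2$.*

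1. *If $\delta_{2s}(M)\le\delta$ and $n\ge C_\delta\sigma^2s^2L$, then with probability at least $1-\eta$ basis pursuit recovers all $s$-sparse vectors. The same conclusion holds if $n\ge C_\delta\sigma^2ksL$, even when different groups are dependent.*
2. *In the dimensions of Theorem 1.2, there is a Gaussian model satisfying (2) and $\delta_{2s}(M)\le\delta$ with the following property. If $n\le\sigma^2s^2/4$, then with probability at least $1-5/s$ some $s$-sparse vector is not recovered.*

Together with Theorem 1.1, this separates the two questions. For the model in part 2, consider the range

$$
\sigma^2(s^{3/2}+sL)\ll n\ll\sigma^2s^2 .
$$

Here each fixed sparse parameter is recovered with high probability. Yet, also with high probability, $\widehat M$ violates every isometry or null space condition that would guarantee recovery of all sparse vectors. Sharper estimates of the isometry constants of $\widehat M$ therefore cannot prove Theorem 1.1.

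*Proof.* For part 1, let $v\in\ker\widehat M$. On the event (16),

$$
\|Mv\|_2^2=-v^\top M^\top Ev\le4\tau\sqrt L\,\|v\|_1^2 .
$$

Without independence between groups, we still have $\max_{j,i}|E_{ji}|\le2\tau\sqrt L$ with probability at least $1-\eta$. In that case

$$
\|Mv\|_2=\|Ev\|_2\le2\tau\sqrt{kL}\,\|v\|_1 .
$$

Under the respective hypothesis on $n$, each bound gives $K\sqrt s\,\|Mv\|_2\le\frac{1-\rho}4\|v\|_1$. By Lemma 2.1, for every $T$ of size $s$,

$$
\|v_T\|_1\le\rho\|v_{T^c}\|_1+\tfrac{1-\rho}4\|v\|_1 .
$$

If $v\ne0$, this forces $\|v_T\|_1<\|v_{T^c}\|_1$. Hence $\|\beta+v\|_1>\|\beta\|_1$ for every $\beta$ supported in $T$.

For part 2, take $M=\operatorname{diag}(I_s,M')$ and $w_1$ as in Section 2.2. For $j\le s$, let a sample from group $j$ be $\mu_j+\gamma\,(0,\operatorname{sgn}(w_1))$ with $\gamma\sim\mathcal N(0,\sigma^2)$. Give the other groups zero variance. Then

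$$
\widehat M(\tau g,0)=\widehat M(0,w_1)
$$

for a standard Gaussian vector $g\in\mathbb R^s$. By Chebyshev's inequality, $\|g\|_1>s/2$ with probability at least $1-5/s$. Since $\tau s\ge2$, we then have $\|\tau g\|_1>1=\|w_1\|_1$. So the $s$-sparse vector $(\tau g,0)$ is not recovered. □
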